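\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}

\title{Simplifying the Analysis of Randomized Mixing\\ in Decentralized Distributed Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized training, $L$ learners on a ring average their models with their two neighbors. Zhang et al.\ showed that if the ring is reshuffled in every round, the expected distance to consensus after $k$ rounds is at most $\sqrt{L-1}/(\sqrt{3})^{k}$, and they found the mean squared Frobenius distance exactly. We prove both statements by counting pairs. One learner can be paired with an outsider in $L-1$ ways, and a group of three in $3(L-3)$ ways. The contraction per round is the second count divided by nine times the first. The proof forms no second-moment matrix, takes no trace or eigenvalue, and expands no square. It has a single unknown constant, which cancels.
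\end{abstract}

\noindent\textbf{Index Terms:} decentralized SGD, randomized mixing, consensus, sampling without replacement.

\section{Introduction}
\label{sec:intro}

Decentralized parallel SGD \cite{dpsgd,adpsgd} saves communication by letting each learner average with only a few others. On a fixed ring, the price is that agreement becomes slow as learners are added. Zhang et al.\ \cite{zhang} addressed this with RAND-PSGD, which draws a new ring in every round. Their main theorem is that the mean squared distance to consensus then shrinks by exactly the factor $\frac13-\frac{2}{3(L-1)}$ per round, which is below $\frac13$ however many learners there are. Their derivation finds the expected square of the mixing matrix and then the trace of its powers. Later analyses of randomly permuted graphs compute moments of neighbor indicators \cite{devos}, or identify an averaged matrix by invariance and a trace \cite{chiclana}.

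In this paper, we show that no such average has to be evaluated. The learners' deviations from consensus sum to zero, so the total deviation of a group is minus that of its complement. Its mean square is therefore proportional to the number of pairs that the group separates. Comparing groups of one and three learners gives the theorem.

Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:theory} gives the complete proof. Section~\ref{sec:results} draws two consequences and compares the proof with earlier ones. Section~\ref{sec:related} credits prior work, and Section~\ref{sec:conclusion} sums up.

\section{Problem Formulation}
\label{sec:background}

Let $L\ge3$, and let $\W$ be a fixed real matrix whose $L$ columns are the learners' models. The averaging step of decentralized SGD replaces $\W$ by $\W\T$, where $\T$ is doubly stochastic. As in the theorem of \cite{zhang}, we study this step apart from the gradient updates. Exact consensus corresponds to $\T_u=\frac1L\one\one^{\tp}$, where $\one$ is the all-ones column. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

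The mixing matrix of the ring is
\begin{align}
(\T_0)_{ij}=\begin{cases}1/3 & \text{if } i-j\equiv-1,0,1 \pmod L,\\ 0&\text{otherwise.}\end{cases}
\end{align}
It is symmetric and circulant, and its eigenvalues on $\one^{\perp}$ are $\frac13+\frac23\cos(2\pi m/L)$ for $1\le m<L$. The largest modulus occurs at $m=1$, so the fixed ring has
\begin{align}
\|\T_0^k-\T_u\|_2=\Big(\frac13+\frac23\cos\frac{2\pi}{L}\Big)^{k}. \label{eqn:fixed}
\end{align}
This standard fact is only a baseline for comparison, and the proof does not use it.

Randomized mixing uses in round $\tau\ge1$ the doubly stochastic matrix
\begin{align}
\T_\tau=\Pm_\tau^{\tp}\T_0\Pm_\tau, \label{eqn:rand}
\end{align}
where $\Pm_1,\Pm_2,\dots$ are independent, uniformly random permutation matrices. After $k\ge0$ rounds, the deviations of the learners from consensus are the columns of
\begin{align}
\D_k=\W(\T_1\T_2\cdots\T_k-\T_u).
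\end{align}
An empty product is $\I$, and $0^0=1$. The theorem of \cite{zhang} is the case $\W=\I$.

\section{Randomized Mixing}
\label{sec:theory}

Fix $k\ge0$. Double stochasticity gives $\D_k\one=0$ and $\D_{k+1}=\D_k\T_{k+1}$. List the columns of $\D_k$ in the order of the next ring:
\begin{align}
[y_1,\dots,y_L]=\D_k\Pm_{k+1}^{\tp}.
\end{align}
This order is uniform and independent of $\D_k$, so the number $c=-\E\langle y_i,y_j\rangle$ is the same for all $i\ne j$. Since $y_1+\dots+y_L=0$, every set $S\subseteq\{1,\dots,L\}$ satisfies
\begin{align}
\E\Big\|\sum_{i\in S}y_i\Big\|^2
=-\E\Big\langle\sum_{i\in S}y_i,\ \sum_{j\notin S}y_j\Big\rangle
=c\,|S|\,(L-|S|). \label{eqn:cut}
\end{align}
Up to order, the $L$ columns of $\D_k$ are the vectors $y_l$, and those of $\D_{k+1}$ are the vectors $\frac13(y_{l-1}+y_l+y_{l+1})$, with indices modulo $L$. Taking $|S|=1$ and $|S|=3$ in Eq.~\ref{eqn:cut}, we get
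\begin{align}
\E\|\D_k\|_F^2=Lc\,(L-1),\qquad \E\|\D_{k+1}\|_F^2=Lc\,\frac{3(L-3)}{9}. \label{eqn:two}
\end{align}
Whatever the value of $c$ in this round, the second quantity is $q$ times the first, where
\begin{align}
q=\frac{L-3}{3(L-1)}=\frac13-\frac{2}{3(L-1)}.
\end{align}
Hence, for every $\W$ and every $k\ge0$,
\begin{align}
\E\|\D_k\|_F^2=q^k\,\|\D_0\|_F^2. \label{eqn:general}
\end{align}
For $\W=\I$, each column of $\D_0=\I-\T_u$ has squared length $1-\frac1L$, so
\begin{align}
\boxed{\ \E\|\T_1\cdots\T_k-\T_u\|_F^2=(L-1)\Big(\frac13-\frac{2}{3(L-1)}\Big)^{k}\le\frac{L-1}{3^k}.\ } \label{eqn:main}
\end{align}
Finally, $(\E\|\D_k\|_2)^2\le\E\|\D_k\|_2^2\le\E\|\D_k\|_F^2$, and therefore
\begin{align}
\boxed{\ \E\|\T_1\cdots\T_k-\T_u\|_2\le\frac{\sqrt{L-1}}{(\sqrt3)^{k}}.\ } \label{eqn:speed}
\end{align}
Eqs.~\ref{eqn:main} and \ref{eqn:speed} are the theorem of \cite{zhang}, for all $L\ge3$ and $k\ge0$. \hfill$\square$

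\medskip
To see the gain, take $L=64$. By Eq.~\ref{eqn:speed}, 13 randomized rounds bring the expected spectral distance below $0.01$. By Eq.~\ref{eqn:fixed}, the fixed ring needs more than 1400 rounds.

\section{Further Results}
\label{sec:results}

Nothing in this section is needed for the proof above.

\subsection{Convergence Results}

The intermediate formulas of \cite{zhang} can now be read off from the conclusion. Let $\widetilde\T=\E[\T_1^{\tp}\T_1]$. Since $\T_1$ is symmetric and doubly stochastic, Eq.~\ref{eqn:general} with $k=1$ and $\W$ a single row $x$ says that
\[
x(\widetilde\T-\T_u)x^{\tp}=q\,x(\I-\T_u)x^{\tp}.
\]
A symmetric matrix is determined by its quadratic form, so $\widetilde\T=\T_u+q(\I-\T_u)$. Its diagonal entries are $\frac13$, its other entries are $\frac{2}{3(L-1)}$, and $\operatorname{tr}(\widetilde\T^k)=1+(L-1)q^k$.

The argument also extends beyond rings and equal weights. Replace $\T_0$ in Eq.~\ref{eqn:rand} by any doubly stochastic matrix $\A$, and let $t$ be a column of $\A$. Because $\sum_i y_i=0$, we have $\sum_{i,j}(t_i^2+t_j^2)\langle y_i,y_j\rangle=0$. Together with $\sum_i t_i=1$, this gives the weighted form of Eq.~\ref{eqn:cut}:
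\begin{align}
\E\Big\|\sum_i t_iy_i\Big\|^2
=-\frac12\sum_{i,j}(t_i-t_j)^2\,\E\langle y_i,y_j\rangle
=c\sum_{i<j}(t_i-t_j)^2
=c\,(L\|t\|^2-1).
\end{align}
Summing over the columns of $\A$ yields $\E\|\D_{k+1}\|_F^2=Lc\,(\|\A\|_F^2-1)$. Thus Eq.~\ref{eqn:general} holds with $q$ replaced by
\begin{align}
q_{\A}=\frac{\|\A\|_F^2-1}{L-1}. \label{eqn:any}
\end{align}

\subsection{Discussion}

Written out in full, the derivation in \cite{zhang} has four steps before the final comparison of norms.
\begin{enumerate}
\item Compute the entries of $\widetilde\T$, which are stated there without proof.
\item Write the squared distance as a trace and simplify the terms containing $\T_u$.
\item Show that $\E[\T_k^{\tp}\cdots\T_1^{\tp}\T_1\cdots\T_k]=\widetilde\T^k$. Besides independence, this uses that $\widetilde\T$ commutes with every $\T_\tau$.
\item Find the eigenvalues of $\widetilde\T$ and their multiplicities.
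\end{enumerate}
Eqs.~\ref{eqn:cut} and \ref{eqn:two} replace all four.

The most economical route we know in the literature is the isotropy argument of \cite[Section 6]{chiclana}. It avoids computing entries, but it still determines the form of a permutation-invariant matrix, fixes its coefficient by a trace, and applies the result to a product of centered matrices. Another route is to apply the textbook variance of a sample drawn without replacement \cite[Section 3.6]{pitman}. The usual proof of that formula expands a square into variances and covariances, solves for the covariance, and substitutes it back.

In Eq.~\ref{eqn:cut}, a group is paired with its complement, so no diagonal term $\langle y_i,y_i\rangle$ occurs on the right. Only one kind of term remains. The errors before and after a round are both multiples of it, and there is nothing to solve for. Table~\ref{tab:proofs} sets the arguments side by side. None of them is deep, and all rely on a uniform shuffle treating the learners alike. The saving is in the work done after that observation.

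\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
Argument & What is averaged & How it is evaluated \\ \hline
Zhang et al.\ \cite{zhang} & the matrix $\T_\tau^{\tp}\T_\tau$ & entries, then eigenvalues \\ \hline
de Vos et al.\ \cite{devos} & squared distances between models & expansion in neighbor indicators \\ \hline
Chiclana \cite{chiclana} & a randomly conjugated matrix & invariant form, then a trace \\ \hline
Sampling formula \cite{pitman} & diagonal and off-diagonal terms & expand, solve, substitute \\ \hline
Section~\ref{sec:theory} & one inner product & not evaluated, since it cancels \\ \hline
\end{tabular}
\caption{Routes to the contraction factor of randomized mixing.}
\label{tab:proofs}
\end{table}

\section{Related Work}
\label{sec:related}

The randomized ring scheme and Eqs.~\ref{eqn:main} and \ref{eqn:speed} are due to Zhang et al.\ \cite{zhang}, and the bound appears again in the journal version \cite{cui}. Iterating a one-round mean-square contraction is the standard way to analyze randomized gossip \cite{boyd}. Exact factors are known for averaging a random pair \cite[Proposition 2.1]{cdsz} and a random block \cite[Proposition 2.1]{cqs}. For random $s$-regular graphs, de Vos et al.\ \cite{devos} obtain the factor $\frac{1}{s+1}\big(1-\frac{s}{L-1}\big)$, which equals $q$ when $s=2$. Chiclana \cite[Section 6]{chiclana} uses permutation symmetry to derive exact $L^2$ identities for randomly permuted products of general doubly stochastic matrices. These last two works are the closest to ours, and we do not claim Eq.~\ref{eqn:general} or Eq.~\ref{eqn:any} as a new result.

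The proportionality to $|S|(L-|S|)$ in Eq.~\ref{eqn:cut} is the classical finite population correction of sampling theory. The idea of deriving it from symmetry and the fixed population total is also classical \cite{pitman}, and we claim no priority for the identity. Our contribution is the proof of the mixing theorem in Section~\ref{sec:theory}, which reads the identity as a count of separated pairs and applies it on both sides of a round.

\section{Summary}
\label{sec:conclusion}

After a uniform shuffle, the total deviation of a group of learners has mean square proportional to the number of pairs the group separates. Groups of sizes one and three give the contraction factor $\frac{L-3}{3(L-1)}$ of the randomized ring. This proves the exact mean-square formula and the spectral-norm bound of Zhang et al., with the same constants and no auxiliary lemma.

\end{document}
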